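# A geometric criterion for the robustness of diagonalization based parallel-in-time preconditioning in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-periodic version of a linear-quadratic optimal control problem can be solved parallel-in-time by diagonalization, and it serves as a preconditioner for the initial value version. We determine when this preconditioner is robust in the regularization parameter $\alpha$ if both control and observation are local. We consider advection-diffusion equations, mass-lumped linear finite elements on sufficiently fine meshes, and regions with compact, transversal $C^1$ interfaces. The eigenvalues of the preconditioned matrix stay away from zero, uniformly in $\alpha$, the mesh size, the time step and the horizon $T\ge T_0>0$, if and only if no connected component of the uncontrolled and unobserved set touches both regions. In this case, GMRES for the backward Euler system converges in a diagonally weighted norm at a rate independent of all four parameters. The same holds for arbitrary measurable regions whose union is the domain. For open regions at positive distance, the moduli of the eigenvalues admit no uniform lower bound of order $\alpha^\nu$ with $\nu<1/4$.

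**Keywords and phrases:** Optimal control, diagonalization, parallel-in-time, robust preconditioning, local control, limited observation.

## 1. Introduction

This paper analyzes the time-periodic preconditioner for linear-quadratic optimal control problems. The data are

$$
\begin{aligned}
&\text{symmetric positive definite } M\in\mathbb R^{n_y\times n_y},\ R\in\mathbb R^{n_u\times n_u},\ \text{a symmetric positive semidefinite } Q\in\mathbb R^{n_y\times n_y},\\
&B\in\mathbb R^{n_y\times n_u},\ \alpha>0,\ \text{and } A\in\mathbb R^{n_y\times n_y}\text{ such that all eigenvalues of } M^{-1}A \text{ have positive real parts,}
\end{aligned}\tag{1.1}
$$

together with $y_0$ and square integrable $c$ and $f$. The problem is

$$
\min\ \int_0^T \frac12 y^TQy+c^Ty+\frac\alpha2u^TRu\,\mathrm dt
\qquad\text{s.t.}\qquad My'+Ay+Bu=f,\quad y(0)=y_0. \tag{1.2}
$$

Heinkenschloss and Kroeger [1], building on Wu and Zhou [2], showed that the Fourier transform in time splits the periodic version of (1.2) into independent stationary problems for arbitrary $A$, $B$ and $Q$. They used this to precondition (1.2). In their experiments, GMRES iteration counts depend little on the discretization and increase as $\alpha$ decreases. They proved that at most $2n_y$ eigenvalues of the preconditioned matrix differ from one. The location of these eigenvalues and the convergence of GMRES were left open.

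The distinguishing feature of [1] is that it applies to PDEs with a control region $\omega_c$ and an observation region $\omega_o$ smaller than the domain $\Omega$. Our main result is that, for advection-diffusion equations, the relative position of these regions decides whether the preconditioner is robust. The criterion is

$$
\text{no connected component of }\ \Omega\setminus(\omega_c\cup\omega_o)\ \text{ meets both } \partial\omega_c \text{ and } \partial\omega_o. \tag{1.3}
$$

For mass-lumped linear elements, and regions with compact $C^1$ interfaces that meet transversally if at all, Theorem 4.3 shows that (1.3) holds if and only if the eigenvalues are bounded away from zero uniformly in $\alpha\le1$, $h\le h_0$, $\delta t$ and $T\ge T_0$. This applies to the $\theta$-scheme of Section 2.1 with $\theta\in[1/2,1]$. For the backward Euler method, (1.3) also implies that GMRES converges at a rate independent of these four parameters, in an explicit weighted norm (Theorems 3.2 and 4.2).

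For example, the preconditioner is robust if one region is compactly contained in the other. It is also robust if $\omega_c$ is any measurable set and $\omega_o$ is its complement. It is not robust for two balls in the interior of $\Omega$ that are separated or that overlap partially.

The parameter-robust convergence results that we know for diagonalization based preconditioners of this type concern control and observation on all of $\Omega$; see, *e.g.*, [3–6]. The analysis of flow control in [7] bounds the number of outlying eigenvalues. Mardal, Sogn and Takacs [8] obtain a robust time-parallel preconditioner for limited observation, using $C^1$ splines and control on all of $\Omega$. We are not aware of an earlier robustness proof for the periodic preconditioner with distinct local control and observation regions, or of an earlier necessary condition on the regions.

We assume throughout that the stationary problems are solved exactly. Our constants depend on the differential operator and on $T_0$. The negative results concern the spectrum, and they do not give a lower bound on GMRES iteration counts.

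Section 2 shows that a single number $\sigma$ determines the worst-case distance of the spectrum from zero, up to a factor of two, for every problem (1.2). Section 3 bounds $\sigma$ by means of a trace inequality and proves uniform convergence of GMRES. Section 4 establishes the criterion (1.3), and Section 5 treats other discretizations and control operators. Appendix A contains the construction needed for crossing interfaces.

## 2. Spectrum of the preconditioned matrix

We first state the discretized optimality system and reduce the preconditioned matrix to a matrix acting on boundary values in time. We then bound its eigenvalues. Only (1.1) is assumed in this section.

### 2.1. Discretized optimality system and preconditioner

Let $N=BR^{-1}B^T$ and $\varepsilon=\sqrt\alpha$. After the change of variables $y\mapsto M^{1/2}y$ we may take $M=I$. We write $(y,p)=p^*y$ and $|y|_W^2=y^*Wy$. With the adjoint divided by $\varepsilon$, the optimality system is

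$$
y'+Ay-\varepsilon^{-1}Np=f,\qquad -p'+A^Tp+\varepsilon^{-1}Qy=-\varepsilon^{-1}c,\qquad y(0)=y_0,\quad p(T)=0. \tag{2.1}
$$

These changes of variables preserve the eigenvalues of the preconditioned matrix.

Let $\theta\in[1/2,1]$, let $n\ge2$ be the number of time steps, and let $\delta t=T/n$. With

$$
\bar y_k=\theta y_k+(1-\theta)y_{k-1},\qquad \bar p_k=\theta p_{k-1}+(1-\theta)p_k,
$$

the discretization of (2.1) is

$$
\frac{y_k-y_{k-1}}{\delta t}+A\bar y_k-\varepsilon^{-1}N\bar p_k=f_k,\qquad
\frac{p_{k-1}-p_k}{\delta t}+A^T\bar p_k+\varepsilon^{-1}Q\bar y_k=g_k,\qquad k=1,\dots,n. \tag{2.2}
$$

The unknown is $\mathbf v=(y_1,\dots,y_n,p_0,\dots,p_{n-1})$. Prescribing $y_0$ and $p_n$ gives a system $\mathbf K_{\rm init}\mathbf v=\mathbf F$. Imposing $y_0=y_n$ and $p_n=p_0$ instead gives the matrix $\mathbf K_{\rm per}$. It is circulant in time, so its inverse can be applied with FFTs and $n$ independent solves of size $2n_y$, as in [1, Sect. 2.4]. We study

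$$
\mathbf P=\mathbf K_{\rm per}^{-1}\mathbf K_{\rm init}.
$$

The matrix $\mathbf K_{\rm init}$ is that of [1, (3.17b)]. For $\theta=1/2$, our pair of matrices is the pair (3.6b), (3.20) of [1]. For $\theta=1$, the system (3.6b) of [1] reduces to ours, with one step fewer, after eliminating the two unknowns that occur in only one equation each. Our preconditioner is then the periodic matrix (2.9b) of [1], which is also the form used in [3, 7].

### 2.2. Reduction to boundary values

Suppose that $(y_k-y_{k-1})/\delta t+A\bar y_k=f_k$ and $(p_{k-1}-p_k)/\delta t+A^T\bar p_k=g_k$. Summation by parts gives Green's identity

$$
(y_n,p_n)-(y_0,p_0)=\delta t\sum_{k=1}^n\big[(f_k,\bar p_k)-(\bar y_k,g_k)\big]. \tag{2.3}
$$

We call a solution of (2.2) with zero right hand sides *homogeneous*. For a homogeneous solution, (2.3) becomes

$$
\mathcal E:=\delta t\sum_{k=1}^n\big(|\bar y_k|_Q^2+|\bar p_k|_N^2\big)=\varepsilon\big[(y_n,p_n)-(y_0,p_0)\big]. \tag{2.4}
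$$

If $\mathcal E=0$, the two recursions decouple. Their one-step matrices have spectral radius less than one, because $\theta\ge1/2$. Both zero and periodic boundary conditions give $\mathcal E=0$. Hence $\mathbf K_{\rm init}$ and $\mathbf K_{\rm per}$ are invertible.

Given $x=(y_0,p_n)$, let $\mathbf Lx$ be the vector $\mathbf v$ of the homogeneous solution with these data. Let $\mathbf O\mathbf v=(y_n,p_0)$ and

$$
S=\mathbf O\mathbf L:\ (y_0,p_n)\mapsto(y_n,p_0).
$$

This is the discrete version of the matrix introduced in [1, (B.10)].

**Lemma 2.1.** *We have $\mathbf P=(I-\mathbf L\mathbf O)^{-1}$ and $\mathbf P\mathbf L=\mathbf L(I-S)^{-1}$. The eigenvalues of $\mathbf P$ other than one are the numbers $1/(1-\mu)$, where $\mu$ is a nonzero eigenvalue of $S$.*

*Proof.* Write the left hand side of (2.2) as $\mathbf K_{\rm init}\mathbf v+\mathbf Wx$. Then $\mathbf L=-\mathbf K_{\rm init}^{-1}\mathbf W$ and $\mathbf K_{\rm per}=\mathbf K_{\rm init}+\mathbf W\mathbf O=\mathbf K_{\rm init}(I-\mathbf L\mathbf O)$. The matrices $\mathbf L\mathbf O$ and $\mathbf O\mathbf L$ have the same nonzero eigenvalues. ∎

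### 2.3. Eigenvalue bounds

By (1.1), the Riccati equations

$$
A^TX+XA+\varepsilon^{-1}XNX=\varepsilon^{-1}Q,\qquad AG+GA^T+\varepsilon^{-1}GQG=\varepsilon^{-1}N
$$

have symmetric positive semidefinite solutions for which all eigenvalues of $A_X=A+\varepsilon^{-1}NX$ and $A_G=A^T+\varepsilon^{-1}QG$ have positive real parts [9]. Define

$$
\sigma=\|X^{1/2}G^{1/2}\|_2 .
$$

This is the largest LQG characteristic value of Jonckheere and Silverman [10]. The number $(1+\sigma^2)^{-1/2}$ is the optimal robust stability margin of Glover and McFarlane [11].

A *past trajectory* is a square integrable pair $(y,u)$ on $(-\infty,0]$ with $y'+Ay=N^{1/2}u$. A *future trajectory* is a square integrable pair $(p,z)$ on $[0,\infty)$ with $-p'+A^Tp=Q^{1/2}z$. Their costs are

$$
J=\int_{-\infty}^0|y|_Q^2+\alpha|u|^2\,\mathrm dt,\qquad J^*=\int_0^\infty|p|_N^2+\alpha|z|^2\,\mathrm dt.
$$

Discrete trajectories and their costs are defined in the same way, using the difference quotients and the averages $\bar y_k,\bar p_k$ of (2.2).

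**Lemma 2.2.** *The number $\sigma$ is the smallest constant for which all past and future trajectories satisfy*

$$
\varepsilon\,|(y(0),p(0))|\le\sigma\,(JJ^*)^{1/2}. \tag{2.5}
$$

*The inequality also holds for discrete trajectories.*

*Proof.* Given $\xi$, let $q(t)=\exp(tA_G)\xi$ for $t\le0$. Then $(Gq,q)$ solves the homogeneous differential equations (2.1), and the continuous form of (2.4) gives

$$
\int_{-\infty}^0|Gq|_Q^2+|q|_N^2\,\mathrm dt=\varepsilon|\xi|_G^2. \tag{2.6}
$$

By Green's identity and the Cauchy–Schwarz inequality,

$$
\varepsilon|(y(0),\xi)|=\Big|\int_{-\infty}^0\varepsilon(N^{1/2}u,q)+(y,QGq)\,\mathrm dt\Big|\le(\varepsilon J)^{1/2}|\xi|_G .
$$

Thus $y(0)=G^{1/2}b_1$ with $\varepsilon|b_1|^2\le J$. In the same way, $p(0)=X^{1/2}b_2$ with $\varepsilon|b_2|^2\le J^*$. This proves (2.5).

The past trajectory $Gq$ ends at $G\xi$ and has cost $\varepsilon|\xi|_G^2$. Likewise, for every $\eta$ there is a future trajectory that starts at $X\eta$ and has cost $\varepsilon|\eta|_X^2$. Hence the constant is sharp.

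In the discrete case, let $q_0=\xi$ and $q_{k-1}-q_k=-\delta t\,A_G\bar q_k$ for $k\le0$, with $\bar q_k$ formed like $\bar p_k$. Since $\theta\ge1/2$,

$$
|q_{k-1}|_G^2-|q_k|_G^2\le2\operatorname{Re}(G\bar q_k,q_{k-1}-q_k)=-\frac{\delta t}{\varepsilon}\big(|G\bar q_k|_Q^2+|\bar q_k|_N^2\big).
$$

So the discrete form of (2.6) holds with "$\le$". The proof of (2.5) then goes through using (2.3). ∎

**Theorem 2.3.** *Assume (1.1), and fix $\theta\in[1/2,1]$ and $T_0>0$. Every eigenvalue $\mu$ of $S$ satisfies*

$$
|\mu|^2\le1+2\sigma|\operatorname{Im}\mu|. \tag{2.7}
$$

*If $\lambda_*$ is the infimum of the moduli of the eigenvalues of $\mathbf P$ over all $T\ge T_0$ and $n\ge2$, then*

$$
\frac1{2\sqrt{1+\sigma^2}}\le\lambda_*\le\frac1{\sqrt{1+\sigma^2}}. \tag{2.8}
$$

*Proof.* Let $|\mu|>1$, and take a nonzero homogeneous solution with $y_n=\mu y_0$ and $p_0=\mu p_n$. Then $\mathcal E>0$, since the decoupled recursions would give $|\mu|<1$. By (2.4),

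$$
\mathcal E=\varepsilon(\mu-\bar\mu)(y_0,p_n).
$$

Extend $y$ backward by $y_{k-n}=y_k/\mu$ and $p$ forward by $p_{k+n}=p_k/\mu$, together with their sources. This gives a past trajectory ending at $y_0$ and a future trajectory starting at $p_n$. Each has cost $\mathcal E/(|\mu|^2-1)$. Lemma 2.2 yields

$$
\mathcal E\le\frac{2\sigma|\operatorname{Im}\mu|\,\mathcal E}{|\mu|^2-1},
$$

which is (2.7).

The region (2.7) is the union of two discs of radius $\sqrt{1+\sigma^2}$ whose boundaries pass through $1$. Lemma 2.1 gives the lower bound in (2.8).

For the upper bound, consider the homogeneous solutions of the differential equations (2.1) given by

$$
\begin{pmatrix}y(t)\\p(t)\end{pmatrix}=\begin{pmatrix}I\\-X\end{pmatrix}\mathrm e^{-tA_X}\xi+\begin{pmatrix}G\\I\end{pmatrix}\mathrm e^{-(T-t)A_G}\eta .
$$

They show that the map $S_T:(y(0),p(T))\mapsto(y(T),p(0))$ tends to $\left(\begin{smallmatrix}0&G\\-X&0\end{smallmatrix}\right)$ as $T\to\infty$. This limit has the eigenvalues $\pm i\sigma$.

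For fixed $T$, (2.2) is a consistent one-step method for the pair $(y,p)$. Its transfer matrix from $0$ to $T$ therefore converges to that of (2.1) as $n\to\infty$. The $(2,2)$ block of the latter is invertible by the continuous form of (2.4). Hence $S\to S_T$. Consequently, $1/(1\pm i\sigma)$ are limits of eigenvalues of $\mathbf P$. ∎

## 3. Robust convergence

By Theorem 2.3, robustness requires a bound on $\sigma$ that does not depend on $\alpha$. We now give an algebraic condition that implies such a bound, as well as uniform convergence of GMRES.

### 3.1. Assumptions and convergence theorem

**Assumption 3.1.** Let $M=I$, $0\le Q,N\le I$ and $0<\alpha\le1$. There are constants $a>0$ and $c_A,\gamma\ge1$ with the following properties.

(a) For all $y\in\mathbb C^{n_y}$, $\operatorname{Re}(Ay,y)\ge a|y|^2$ and $|(Ay,y)|\le c_A\operatorname{Re}(Ay,y)$.

(b) There are symmetric matrices $0\le M_o,M_c,Z_o,Z_c\le I$ with $M_o+M_c=I$ and

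$$
\begin{aligned}
M_o&\le\gamma(Q+Z_o),& Z_oA+A^TZ_o&\ge aZ_o-\gamma Q,& Z_oNZ_o&\le\gamma\alpha Z_o,\\
M_c&\le\gamma(N+Z_c),& Z_cA^T+AZ_c&\ge aZ_c-\gamma N,& Z_cQZ_c&\le\gamma\alpha Z_c.
\end{aligned}\tag{3.1}
$$

Part (a) expresses that the equation is parabolic. If $Z_o=Z_c=0$, part (b) splits the mass matrix into an observed part and a controlled part. The matrix $Z_o$ adds a part of the domain that the control can reach only through the observation region. The matrix $Z_c$ plays the dual role.

For $\theta=1$, define

$$
\widetilde Q=Q+Z_o+\alpha I,\qquad\widetilde N=N+Z_c+\alpha I,\qquad
\|\mathbf v\|_*^2=\delta t\sum_{k=1}^n\big(|y_k|_{\widetilde Q}^2+|p_{k-1}|_{\widetilde N}^2\big). \tag{3.2}
$$

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\theta=1$, $n\ge2$ and $T\ge T_0>0$. There are constants $C$ and $q<1$, and a real polynomial $\Pi$ with $\Pi(0)=1$, all depending only on $a,c_A,\gamma,T_0$, with the following properties.*

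1. *$|\Pi|\le1/2$ on the spectrum of $\mathbf P$.*
2. *Let $\mathbf v_m$ be the iterates of left preconditioned GMRES in the inner product (3.2), started from $\mathbf v_0=\mathbf K_{\rm per}^{-1}\mathbf F$. The preconditioned residuals $\mathbf r_m$ and the errors satisfy*

$$
\|\mathbf r_m\|_*\le Cq^m\|\mathbf r_0\|_*,\qquad\|\mathbf v-\mathbf v_m\|_*\le Cq^m\|\mathbf v-\mathbf v_0\|_* . \tag{3.3}
$$

The proof is given in Section 3.3.

**Remark 3.3.** Since $\alpha I\le\widetilde Q,\widetilde N\le3I$, the bounds (3.3) also hold for GMRES in the unweighted inner product, with the same $q$ and with $C$ replaced by $C\sqrt{3/\alpha}$.

Part (b) of Assumption 3.1 always holds with $M_o=Z_o=I$, $M_c=Z_c=0$ and $\gamma=1/\alpha$. Thus, for fixed $\alpha$, part (a) alone gives convergence independent of the discretization and of $T\ge T_0$, for all $0\le Q,N\le I$.

### 3.2. A trace inequality

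The main estimate is the following. It needs no commutation relation between $A$ and the matrices $Q$ and $N$.

**Theorem 3.4.** *Let $M=I$ and let Assumption 3.1(a) hold. Suppose that $0\le Q,N\le bI$ and $I=M_o+M_c$ with $0\le M_o\le\gamma Q$ and $0\le M_c\le\gamma N$. Then, for every $\alpha>0$,*

$$
\sigma\le1+6c_A\sqrt{\gamma b}.
$$

*Proof.* First let $y$ on $(-\infty,0]$ and $p$ on $[0,\infty)$ be arbitrary smooth functions with bounded support. For $t,\tau\ge0$, set

$$
F_o=(M_oy(-t),p(\tau)),\quad F_c=(M_cy(-t),p(\tau)),\quad F=F_o+F_c,\quad H=\partial_tF-\partial_\tau F.
$$

Use the coordinates $r=t+\tau$ and $\xi=t/r$, so that $\mathrm dt\,\mathrm d\tau=r\,\mathrm dr\,\mathrm d\xi$. Along every ray,

$$
F(0,0)=\int_0^\infty r\,\partial_r^2F\,\mathrm dr,\qquad
\partial_r^2F=\partial_t\partial_\tau F+\xi^2\partial_tH-(1-\xi)^2\partial_\tau H .
$$

Average this identity over $\xi\in(0,1)$ with the weight $w=6\xi(1-\xi)$. This weight has integral one and vanishes on both axes. Now integrate each term by parts once. For $F_o$ we move $\partial_t$ onto the weight, and for $F_c$ we move $\partial_\tau$. There are no boundary terms. Since $\partial_t\xi=(1-\xi)/r$ and $\partial_\tau\xi=-\xi/r$, we obtain

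$$
(y(0),p(0))=-\int_0^\infty\!\!\int_0^\infty\frac{6(1-2\xi)}{r}\Big[(1-\xi)\,\partial_\tau F_o-\xi\,\partial_tF_c+\xi(1-\xi)H\Big]\mathrm dt\,\mathrm d\tau. \tag{3.4}
$$

By the Hilbert inequality for homogeneous kernels [12, Thm. 319], a kernel $|k(\xi)|/r$ defines an operator on $L^2(0,\infty)$ of norm at most

$$
\int_0^1\frac{|k(\xi)|}{\sqrt{\xi(1-\xi)}}\,\mathrm d\xi .
$$

For the three kernels in (3.4), these integrals equal $6$, $6$ and $1$. In particular, (3.4) extends by density to $y,p\in H^1$.

Now let $(y,u)$ and $(p,z)$ be past and future trajectories. The terms of $H$ that contain $A$ cancel, leaving

$$
H=(y(-t),Q^{1/2}z(\tau))-(N^{1/2}u(-t),p(\tau)).
$$

Hence, with $L^2$ norms in time,

$$
|(y(0),p(0))|\le6\|y\|_{M_o}\|p'\|+6\|y'\|\,\|p\|_{M_c}+\|y\|_Q\|z\|+\|u\|\,\|p\|_N .
$$

By Assumption 3.1(a), the numerical range of $A$ lies in a sector whose half angle has cosine $1/c_A$. Thus $|\omega|\,\|(i\omega+A)^{-1}\|_2\le c_A$ for real $\omega$. Extending $u$ and $z$ by zero and applying Plancherel's theorem gives $\|y'\|\le c_A\sqrt b\,\|u\|$ and $\|p'\|\le c_A\sqrt b\,\|z\|$. Therefore

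$$
\varepsilon|(y(0),p(0))|\le(1+6c_A\sqrt{\gamma b})\big(\|y\|_Q\,\varepsilon\|z\|+\varepsilon\|u\|\,\|p\|_N\big)\le(1+6c_A\sqrt{\gamma b})(JJ^*)^{1/2}.
$$

Lemma 2.2 completes the proof. ∎

### 3.3. Proof of the convergence theorem

In this subsection, the hypotheses of Theorem 3.2 hold and $C$ depends only on $a,c_A,\gamma,T_0$. For $\theta=1$ the matrix $\mathbf L$ is injective, so $\|x\|_*:=\|\mathbf Lx\|_*$ is a norm. For $x=(\xi,\eta)$, let $\mathcal E(x)$ be the energy (2.4) of the homogeneous solution with data $x$, and set

$$
V_o(\xi)=|\xi|_{Z_o+\alpha I}^2,\qquad V_c(\eta)=|\eta|_{Z_c+\alpha I}^2,\qquad\mathcal V(x)=V_o(\xi)+V_c(\eta).
$$

**Lemma 3.5.** *With $\rho=(1+aT_0/2)^{-1/2}<1$,*

$$
\|x\|_*^2\le C\big(\mathcal V(x)+\mathcal E(x)\big),\qquad
\mathcal V(Sx)\le\rho^2\mathcal V(x)+C\mathcal E(x),\qquad
\mathcal V(Sx)\le C\|x\|_*^2. \tag{3.5}
$$

*Proof.* By convexity, (2.2) and Assumption 3.1,

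$$
\begin{aligned}
\frac{V_o(y_k)-V_o(y_{k-1})}{\delta t}
&\le2\operatorname{Re}\big((Z_o+\alpha I)y_k,\,-Ay_k+\varepsilon^{-1}Np_{k-1}\big)\\
&\le-aV_o(y_k)+\gamma|y_k|_Q^2+2\big(\sqrt\gamma\,|y_k|_{Z_o}+\varepsilon|y_k|\big)|p_{k-1}|_N .
\end{aligned}
$$

Young's inequality gives

$$
(1+a\,\delta t/2)\,V_o(y_k)\le V_o(y_{k-1})+C\delta t\big(|y_k|_Q^2+|p_{k-1}|_N^2\big).
$$

The same inequality holds with $V_c(p_{k-1})$ on the left and $V_c(p_k)$ on the right.

Summing over $k$ proves the first bound in (3.5). Iterating, and using $(1+a\,\delta t/2)^n\ge1+aT/2$, proves the second. Finally, $V_o(y_n)\le V_o(y_k)+C\mathcal E(x)$ and $V_c(p_0)\le V_c(p_{k-1})+C\mathcal E(x)$ for $1\le k\le n$. Averaging over $k$ proves the third. ∎

**Lemma 3.6.** *If $(y,p)$ and $(\hat y,\hat p)$ are the homogeneous solutions with data $x$ and $\hat x$, then*

$$
\varepsilon|(y_n,\hat p_0)|\le C\|x\|_*\|\hat x\|_* .
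$$

*Proof.* Theorem 3.4 applies to the pair $(\widetilde Q,\widetilde N)$ with $b=3$. By Lemma 2.2, it suffices to construct two discrete trajectories for this pair. One must end at $y_n$ with cost at most $C\|x\|_*^2$, and the other must start at $\hat p_0$ with cost at most $C\|\hat x\|_*^2$.

Let $\chi_k=(k-1)/(n-1)$. Set $\tilde y_k=\chi_ky_k$ for $1\le k\le n$, and $\tilde y_k=0$ for $k\le0$. The source

$$
\tilde f_k=\frac{\tilde y_k-\tilde y_{k-1}}{\delta t}+A\tilde y_k
$$

vanishes for $k\le1$, and

$$
\tilde f_k=\chi_k\varepsilon^{-1}Np_{k-1}+\frac{y_{k-1}}{T-\delta t},\qquad2\le k\le n.
$$

For all vectors $\xi$ and $\eta$,

$$
\varepsilon|(\xi,\eta)|\le\varepsilon|\xi|_{M_o}|\eta|+\varepsilon|\xi|\,|\eta|_{M_c}\le2\sqrt\gamma\,|\xi|_{\widetilde Q}|\eta|_{\widetilde N}.
$$

Since $N\le\widetilde N$ and $T-\delta t\ge T_0/2$, the control $\tilde u_k=\widetilde N^{-1/2}\tilde f_k$ therefore satisfies

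$$
\varepsilon|\tilde u_k|\le|p_{k-1}|_N+C|y_{k-1}|_{\widetilde Q},\qquad 2\le k\le n .
$$

After a shift of the index, $(\tilde y,\tilde u)$ is the required past trajectory. The future trajectory is obtained in the same way from $(1-k/(n-1))\hat p_k$, $0\le k\le n-1$. ∎

**Lemma 3.7.** *For every $\tau\in[0,1]$, the matrix $I-\tau S$ is invertible and $\|(I-\tau S)^{-1}S\|_*\le C$.*

*Proof.* Suppose that $\hat x=Sx+\tau S\hat x$. The corresponding homogeneous solutions satisfy $\hat y_0=y_n+\tau\hat y_n$ and $\hat p_n=p_0+\tau\hat p_0$. The terms containing $\tau$ cancel in (2.4). Lemma 3.6 gives

$$
\mathcal E(\hat x)=\varepsilon\big[(\hat y_n,p_0)-(y_n,\hat p_0)\big]\le C\|x\|_*\|\hat x\|_* .
$$

By the last two bounds in (3.5),

$$
\mathcal V(\hat x)^{1/2}\le C\|x\|_*+\rho\,\mathcal V(\hat x)^{1/2}+C\mathcal E(\hat x)^{1/2}.
$$

Since $\rho<1$, the first bound in (3.5) now gives $\|\hat x\|_*^2\le C(\|x\|_*^2+\|x\|_*\|\hat x\|_*)$. Hence $\|\hat x\|_*\le C\|x\|_*$. The case $x=0$ shows that $I-\tau S$ is injective. ∎

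*Proof of Theorem 3.2.* Let $P_0=(I-S)^{-1}$. For $\zeta\le0$ and $\tau=-\zeta/(1-\zeta)\in[0,1)$,

$$
(P_0-\zeta)^{-1}=\frac1{1-\zeta}\Big(I-(1-\tau)(I-\tau S)^{-1}S\Big).
$$

By Lemma 3.7, there is $\Lambda\ge1$, depending only on $a,c_A,\gamma,T_0$, such that $\|P_0\|_*\le\Lambda$ and $\|(P_0-\zeta)^{-1}\|_*\le\Lambda$ for all $\zeta\le0$. Let

$$
\mathcal D=\Big\{\zeta\in\mathbb C:\ |\zeta|\le2\Lambda,\ \operatorname{dist}(\zeta,(-\infty,0])\ge\frac1{2\Lambda}\Big\}.
$$

Neumann series show that the spectrum of $P_0$ lies in the interior of $\mathcal D$, and that the resolvent has norm at most $2\Lambda$ on $\partial\mathcal D$.

The set $\mathcal D$ is compact and symmetric about the real axis. It contains $1$ but not $0$, and its complement is connected. Runge's theorem, applied to $1/\zeta$, gives a real polynomial $\Pi$ with $\Pi(0)=1$ and $|\Pi|\le1/2$ on $\mathcal D$. With Lemma 2.1, this proves the first assertion.

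Cauchy's formula on $\partial\mathcal D$ gives $\|\Pi(P_0)^j\|_*\le C2^{-j}$. The initial residual

$$
\mathbf r_0=(I-\mathbf P)\mathbf v_0=-\mathbf L\mathbf O\mathbf P\mathbf v_0
$$

lies in the range of $\mathbf L$, where $\mathbf P$ acts as $P_0$. The minimization property of GMRES yields the residual bound with $q=2^{-1/\deg\Pi}$. The error bound follows from $\|P_0^{\pm1}\|_*\le\Lambda$. ∎

### 3.4. Comparison with previous convergence results

The eigenvalue formulas in [3] come from diagonalizing a self-adjoint $A$ when $Q=N=I$. For the heat equation with $Q=N=I$, Garai [6] uses two-sided boundary conditions like those in Lemma 3.7 and shows that the endpoint map is a contraction. Neither argument covers the general case. The matrices $A$, $Q$ and $N$ need not commute, and if $\sigma>1$, then $S$ has eigenvalues outside the unit disc for large $T$ and $n$.

The tools used above have classical origins. The extension argument in Lemma 3.6 follows the idea of fictitious domain methods [13], applied here in time. Formula (3.4) is an integral representation of Sobolev–Smith type [14]. The passage from resolvent bounds to polynomial convergence is standard [15].

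## 4. Advection-diffusion problems

We now express Assumption 3.1 in terms of the control and observation regions. We then show that the resulting condition is necessary when the interfaces are transversal.

### 4.1. Problem specification

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz polytope, and let $\omega_c,\omega_o\subset\Omega$ be measurable. For $0<\alpha\le1$, consider

$$
\begin{aligned}
\min\quad&\frac12\int_0^T\!\!\int_{\omega_o}(y-y_{\rm des})^2\,\mathrm dx\,\mathrm dt+\frac\alpha2\int_0^T\!\!\int_{\omega_c}u^2\,\mathrm dx\,\mathrm dt,\\
\text{s.t.}\quad&\partial_ty+\mathcal Ay=f+1_{\omega_c}u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,
\end{aligned}\tag{4.1}
$$

where $\mathcal Ay=-\nabla\cdot(\kappa\nabla y)+\beta\cdot\nabla y$. We assume that $\kappa$ and $\beta$ are Lipschitz, that $\kappa$ is symmetric and uniformly positive definite, and that $\nabla\cdot\beta\le0$.

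We use linear finite elements with nodal basis $\phi_i$ on a shape regular family of meshes with $h\to0$. The matrix $A$ is the stiffness matrix. The matrices $M$, $Q$ and $N$ are the lumped mass matrices, with diagonal entries $\int_\Omega\phi_i$, $\int_{\omega_o}\phi_i$ and $\int_{\omega_c}\phi_i$. After the transformation to $M=I$, we have $Q=\operatorname{diag}(q_i)$ and $N=\operatorname{diag}(n_i)$ with $q_i,n_i\in[0,1]$. By the Poincaré inequality, Assumption 3.1(a) holds uniformly in $h$.

### 4.2. Shielded regions

**Definition 4.1.** The pair $(\omega_c,\omega_o)$ is *shielded* if $\Omega\setminus(\omega_c\cup\omega_o)=F_o\cup F_c$, where

$$
\operatorname{dist}(F_o,F_c\cup\omega_c)\ge\delta,\qquad\operatorname{dist}(F_c,F_o\cup\omega_o)\ge\delta
$$

for some $\delta>0$. The sets $F_o$ and $F_c$ may be empty.

**Theorem 4.2.** *If $(\omega_c,\omega_o)$ is shielded and $h<\delta/6$, then Assumption 3.1 holds with diagonal $Z_o$ and $Z_c$. Its constants depend only on $\Omega$, $\kappa$, $\beta$, $\delta$ and the shape regularity. In particular, for $\theta=1$, the bounds (3.3) hold uniformly in $\alpha\in(0,1]$, $h<\delta/6$, $n\ge2$ and $T\ge T_0$.*

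*Proof.* Choose $\chi:\Omega\to[0,1]$ with Lipschitz constant $3/\delta$ that equals one within distance $\delta/3$ of $F_o$ and vanishes beyond distance $2\delta/3$. Let $\chi_i$ be its nodal values, $D=\operatorname{diag}(\chi_i)$ and $Z_o=D^2$. Define $Z_c$ in the same way from $F_c$.

If $\chi_i\ne0$, the support of $\phi_i$ misses $\omega_c$. Hence $Z_oN=0$, and likewise $Z_cQ=0$.

If the support of $\phi_i$ meets $F_o$ or $F_c$, the corresponding entry of $Z_o$ or $Z_c$ is one. Otherwise $q_i+n_i\ge1$. Thus $M_o=\operatorname{diag}(\min\{1,q_i+\chi_i^2\})$ and $M_c=I-M_o$ satisfy the first column of (3.1).

For the second column, we return to the original variables. Split $A=A^d+A^b$ into its diffusion and advection parts. For real $y$,

$$
y^TD^2Ay-(Dy)^TA(Dy)=\frac12\sum_{i,j}A^d_{ij}(\chi_i-\chi_j)^2y_iy_j+\sum_{i,j}A^b_{ij}\chi_i(\chi_i-\chi_j)y_iy_j .
$$

Only neighboring nodes with $\chi_i\ne\chi_j$ contribute. The supports of their basis functions miss $F_o$, $F_c$ and $\omega_c$, so $q_i=q_j=1$. If $h_i$ is the local mesh size, then

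$$
|A^d_{ij}|\le CM_{ii}h_i^{-2},\qquad|A^b_{ij}|\le CM_{ii}h_i^{-1},\qquad|\chi_i-\chi_j|\le Ch_i .
$$

Therefore $y^TD^2Ay\ge a\,y^TDMDy-Cy^TQy$. This is the required inequality for $Z_o$. The same argument with $A^T$ gives the inequality for $Z_c$. ∎

### 4.3. The geometric criterion

We say that nonempty open sets $\omega_c$ and $\omega_o$ are in *general position* if the following hold.

- The interfaces $\Gamma_c=\Omega\cap\partial\omega_c$ and $\Gamma_o=\Omega\cap\partial\omega_o$ are compact $C^1$ hypersurfaces, possibly empty.
- Each region lies locally on one side of its interface.
- The normals are linearly independent at every point of $\Gamma_c\cap\Gamma_o$.

**Theorem 4.3.** *Consider (4.1) with the discretization of Section 4.1. Let $\omega_c$ and $\omega_o$ be in general position, and let $T_0>0$. The following statements are equivalent, where "uniformly" means for all $\alpha\in(0,1]$, $T\ge T_0$, $n\ge2$ and $h\le h_0$, for some $h_0>0$.*

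1. *The geometric condition (1.3) holds.*
2. *For $\theta=1$, there is a single polynomial $\Pi$ with $\Pi(0)=1$ such that $|\Pi|\le1/2$ on the spectrum of $\mathbf P$, uniformly.*
3. *For some, or equivalently every, $\theta\in[1/2,1]$, the eigenvalues of $\mathbf P$ are uniformly bounded away from zero.*

*If these statements hold, then for $\theta=1$ the GMRES bounds (3.3) hold uniformly.*

*Proof.* By (2.8), statement 3 holds for a given $\theta$ if and only if $\sigma$ is bounded uniformly in $\alpha$ and $h$. It is therefore independent of $\theta$. Statement 2 implies statement 3 by continuity of $\Pi$.

**Sufficiency.** Assume (1.3). A point of $\Gamma_c\cap\Gamma_o$ would belong to $\Omega_0=\Omega\setminus(\omega_c\cup\omega_o)$ and violate (1.3). So the interfaces are disjoint, and they divide $\Omega$ into finitely many cells.

Crossing an interface changes membership in exactly one of the two regions. Since the interfaces are compact and $\Omega$ is Lipschitz, two cells either share a component of an interface or have positive distance. Let $F_o$ be the union of the components of $\Omega_0$ that miss $\Gamma_c$, and let $F_c$ be the union of the others. Then the pair is shielded. Theorems 4.2 and 3.2 give statement 2 and (3.3).

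**A stationary inequality.** Now assume statement 3, so that $\sigma\le\sigma_*$ for all $\alpha\le1$ and $h\le h_0$. For $s\ge1$, $u\in C_c^\infty(\omega_c)$ and $z\in C_c^\infty(\omega_o)$, let

$$
y=(s+\mathcal A)^{-1}u,\qquad p=(s+\mathcal A^*)^{-1}z .
$$

Let $y_h$ and $p_h$ be their lumped finite element approximations, and apply (2.5) to the trajectories $\mathrm e^{st}y_h$ and $\mathrm e^{-st}p_h$. The approximations are bounded in $H^1$ and converge in $L^2$, so the lumped inner products converge. With $L^2$ norms in space, the limit is

$$
2s\varepsilon|(y,p)|\le\sigma_*\big(\|y\|_{\omega_o}^2+\alpha\|u\|^2\big)^{1/2}\big(\|p\|_{\omega_c}^2+\alpha\|z\|^2\big)^{1/2}.
$$

Choose $\alpha=\|y\|_{\omega_o}\|p\|_{\omega_c}/(\|u\|\,\|z\|)\le s^{-2}$, or let $\alpha\to0$ if this quotient vanishes. We obtain

$$
s\,|(y,p)|\le\frac{\sigma_*}2\big(\|y\|_{\omega_o}\|z\|+\|u\|\,\|p\|_{\omega_c}\big),\qquad s\ge1. \tag{4.2}
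$$

By density, (4.2) holds for all $u\in L^2(\omega_c)$ and $z\in L^2(\omega_o)$. Lemma A.1 shows that this is impossible if the interfaces cross.

**Disjoint interfaces.** It remains to exclude the case in which the interfaces are disjoint and a component $F$ of $\Omega_0$ meets both. Let $\Omega_1=F\cup U_c\cup U_o$ be a thin, connected, open neighborhood of $F$ in $\Omega$. Here $U_c=\Omega_1\cap\omega_c$ and $U_o=\Omega_1\cap\omega_o$ are nonempty and have positive distance. Choose a smooth cutoff $\chi$ that equals one on $F$, vanishes outside $\Omega_1$, and has gradient compactly supported in $U_c\cup U_o$.

Let $\mathcal R(s)$ be the inverse of $s+\mathcal A$ on $\Omega_1$ with Dirichlet conditions, and let

$$
g(s)=1_{U_o}\mathcal R(s)1_{U_c}.
$$

For $u_1\in L^2(U_c)$ and $z_1\in L^2(U_o)$, set $y_1=\mathcal R(s)u_1$ and $p_1=\mathcal R(s)^*z_1$. Then

$$
(s+\mathcal A)(\chi y_1)=\chi u_1+[\mathcal A,\chi]y_1=u+r,
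$$

where $u$ is supported in $U_c$ and $r$ in $U_o$. The energy estimate gives $\|u\|\le C\|u_1\|$. Since $y_1$ solves the homogeneous equation in $U_o$, the Caccioppoli inequality gives $\|r\|\le C\|y_1\|_{U_o}$. Both constants are independent of $s\ge1$. Thus $y=(s+\mathcal A)^{-1}u$ satisfies

$$
\|y-\chi y_1\|\le Cs^{-1}\|y_1\|_{U_o},\qquad\|y\|_{\omega_o}\le C\|y_1\|_{U_o},\qquad\|y\|+\|y_1\|\le Cs^{-1}\|u_1\| .
$$

Construct $z$ and $p$ from $p_1$ in the same way. We have

$$
(y_1,p_1)=(y,p)-(y-\chi y_1,p)-(\chi y_1,p-\chi p_1)+((1-\chi^2)y_1,p_1).
$$

Apply (4.2) to the first term, and split the last term over $U_o$ and $U_c$. This gives

$$
s|(y_1,p_1)|\le C\big(\|y_1\|_{U_o}\|z_1\|+\|u_1\|\,\|p_1\|_{U_c}\big)\le2C\|g(s)\|\,\|u_1\|\,\|z_1\| .
$$

Since $(y_1,p_1)=-(g'(s)u_1,z_1)$, it follows that $s\|g'(s)\|\le2C\|g(s)\|$. Hence

$$
\|g(s)\|\ge s^{-2C}\|g(1)\| ,
$$

and $g(1)\ne0$ by the strong maximum principle on $\Omega_1$.

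On the other hand, test the equation for $y_1$ with $\exp(2c\sqrt s\operatorname{dist}(\cdot,U_c))\,y_1$, where $c>0$ is small. This gives $\|g(s)\|\le2\exp(-c\sqrt s\operatorname{dist}(U_c,U_o))$. The two bounds are incompatible for large $s$. ∎

For separated regions, such as those in the third example of [1], the loss of robustness can be quantified. No smoothness is needed.

**Theorem 4.4.** *In the setting of Section 4.1, let $\omega_c$ and $\omega_o$ be nonempty open sets at positive distance. Let $\theta\in[1/2,1]$ and $0<\nu<1/4$. There are no $c,h_0>0$ such that all eigenvalues $\lambda$ of $\mathbf P$ satisfy $|\lambda|\ge c\alpha^\nu$ for all $\alpha\in(0,1]$, $h\le h_0$, $T\ge T_0$ and $n\ge2$.*

*Proof.* Otherwise, (2.8) gives $\sigma\le C\alpha^{-\nu}$ uniformly in $h\le h_0$. By convergence of the semidiscretization for smooth, compactly supported sources, and by density, (2.5) then holds for the PDE with the constant $C\alpha^{-\nu}$.

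Let $\varphi(t)$ be the norm of the map $u\mapsto y|_{\omega_o}$ from $L^2((0,t)\times\omega_c)$ to $L^2((0,t)\times\omega_o)$, with zero initial state. The strong maximum principle gives $\varphi(t)>0$. An energy estimate with the weight $\exp(c\operatorname{dist}(\cdot,\omega_c)/t)$, for small $c>0$, gives

$$
\varphi(t)\le C\mathrm e^{-c'/t},\qquad0<t\le1, \tag{4.3}
$$

with $c'>0$.

On $(-t,t)$, this map is block triangular, and both diagonal blocks have norm $\varphi(t)$. The form of the off-diagonal block is $(y(0),p(0))$. Here $y$ is driven by $u$ on $(-t,0)$, and $p$ is driven by $z$ on $(0,t)$. If $u$ and $z$ have norm one and $\alpha=\varphi(t)^2$, then $J,J^*\le2\varphi(t)^2$. Hence (2.5) gives, for small $t$,

$$
\varphi(2t)\le\big(1+2C\varphi(t)^{-2\nu}\big)\varphi(t)\le C'\varphi(t)^{1-2\nu}.
$$

Iterating, we find $-\log\varphi(2^{-j})=O\big((1-2\nu)^{-j}\big)$. Since $(1-2\nu)^{-1}<2$, this contradicts (4.3). ∎

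## 5. Extensions

Suppose that $\omega_c\cup\omega_o=\Omega$. Then neither mass lumping nor any mesh condition is needed. Take any conforming Galerkin method in which $M$, $Q$ and $N$ are the mass matrices of $\Omega$, $\omega_o$ and $\omega_c$. Assumption 3.1(b) holds with $Z_o=Z_c=0$ and $\gamma=1$, where $M_o$ and $M_c$ are the mass matrices of $\omega_o$ and its complement. Theorem 3.2 therefore applies to every bounded coercive form, including forms with merely measurable coefficients, and its constants do not depend on the regions. If the form is symmetric, Theorems 3.4 and 2.3 give

$$
\sigma\le7,\qquad|\lambda|\ge\frac1{2\sqrt{50}}
$$

for all eigenvalues $\lambda$ of $\mathbf P$ and all $\theta\in[1/2,1]$.

The normalization $Q,N\le I$ does not exclude unbounded operators. For $b>0$, replacing $(N,\alpha)$ by $(N/b,\alpha/b)$, or $(Q,\alpha)$ by $(Q/b,\alpha/b)$, changes the system matrices only by a scaling of the adjoint. Hence, under Assumption 3.1(a), Theorem 3.2 holds with uniform constants for $Q=M$ and arbitrary $B$ and $R$. This includes boundary control and point control. Likewise, it holds for $N=M$ and arbitrary $Q$.

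The general position hypothesis in Theorem 4.3 cannot be dropped. If $Q=N$ and $A+A^T\ge0$, every past trajectory satisfies

$$
\varepsilon|y(0)|^2\le2\varepsilon\int_{-\infty}^0|y|_Q|u|\,\mathrm dt\le J .
$$

Similarly, $\varepsilon|p(0)|^2\le J^*$, so $\sigma\le1$. Thus two identical balls in the interior of $\Omega$ give a uniform eigenvalue bound. By Theorem 4.3, an arbitrarily small translation of one ball destroys it.

## 6. Conclusions

For advection-diffusion problems with regions in general position, the periodic preconditioner keeps the spectrum uniformly away from zero exactly when no component of the uncontrolled and unobserved set joins the two regions. When this condition holds, the backward Euler optimality system is solved to a fixed relative accuracy in the norm (3.2) with a bounded number of periodic solves. That number does not depend on the regularization parameter, the mesh size, the time step or the horizon $T\ge T_0$.

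Three questions are not settled here. The GMRES bound is proved only for the backward Euler method. Our convergence factor is not explicit, and it is not uniform in the limit of vanishing diffusion. Finally, when the criterion fails, we have not determined how the small eigenvalues affect the number of GMRES iterations.

## Appendix A. Crossing interfaces

**Lemma A.1.** *If $\Gamma_c$ and $\Gamma_o$ cross transversally at a point $x_0\in\Omega$, then (4.2) does not hold with any finite $\sigma_*$.*

*Proof.* Suppose that it holds.

**Reduction to the plane.** The inequality is invariant under the scaling $x=x_0+\ell\,\kappa(x_0)^{1/2}\hat x$, $s=\hat s/\ell^2$. As $\ell\to0$, the rescaled operators and their adjoints converge to $-\Delta$ on $C_c^\infty(\mathbb R^d)$. Their resolvents are bounded by $1/\hat s$, so they converge strongly. The rescaled regions converge to half spaces $H_c$ and $H_o$ with nonparallel boundaries.

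Thus (4.2) holds for $-\Delta$ on $\mathbb R^d$, these half spaces, and all $s>0$. Taking data that vary ever more slowly along $\partial H_c\cap\partial H_o$ reduces it to $d=2$. In polar coordinates $(\mathrm e^\rho,\phi)$, we may assume that

$$
H_c=\{-\pi<\phi<0\},\qquad H_o=\{\psi<\phi<\psi+\pi\},\qquad0<\psi<\pi .
$$

**Solutions that decay in the angle.** Fix $k>0$ and a real, nonzero $f_0\in C_c^\infty(-1,1)$. For large $\nu$, set

$$
s=k\nu,\qquad b(\rho)=\exp(-ik\mathrm e^{2\rho}/4).
$$

Let $w(\tau,\rho)$ solve

$$
w_{\tau\tau}-w_{\rho\rho}+s\mathrm e^{2\rho}w=0,\qquad w(0,\rho)=\mathrm e^{i\nu\rho}b(\rho)f_0(\rho),\qquad w_\tau(0,\rho)=0 .
$$

By the spectral theorem, $\|w(\tau,\cdot)\|_{L^2}\le\|f_0\|_{L^2}$. By finite speed of propagation, $w(\tau,\cdot)$ is supported in $|\rho|\le1+|\tau|$.

We pass from the wave equation to an elliptic equation by a Gaussian transform, a device familiar from unique continuation [16]:

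$$
Y(\rho,\phi)=\int_{\mathbb R}\exp\big(i\nu(\tau+i\phi)-(\tau+i\phi)^2\big)\,w(\tau,\rho)\,\mathrm d\tau .
$$

Integration by parts gives $Y_{\rho\rho}+Y_{\phi\phi}=s\mathrm e^{2\rho}Y$, which is $(s-\Delta)Y=0$. For $|\phi|\le2\pi$,

$$
\|\mathrm e^{\pm\rho}Y(\cdot,\phi)\|_{L^2(\mathrm d\rho)}+\nu^{-1}\|\mathrm e^{\pm\rho}Y_\phi(\cdot,\phi)\|_{L^2(\mathrm d\rho)}\le C\mathrm e^{-\nu\phi}. \tag{A.1}
$$

Here and below, $C$ is independent of $k$ and $\nu$.

Let $\chi(\phi)$ be a smooth cutoff that rises from zero to one on $(-1/\nu,0)$ with $|\chi^{(j)}|\le C\nu^j$ for $j\le2$. Let it equal one on $[0,\pi]$ and fall to zero on $(\pi,\pi+\psi)$ with a fixed profile. Set $y=\chi Y$. Then

$$
u=(s-\Delta)y=-\mathrm e^{-2\rho}(\chi''Y+2\chi'Y_\phi)
$$

is supported in $H_c$. There is no singular term at the origin, because (A.1) shows that $y/|x|^2\in L^2$.

Let $p$ and $z$ be the images of $y$ and $u$ under the reflection $\phi\mapsto\psi-\phi$, which exchanges the half planes. By (A.1),

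$$
\|u\|=\|z\|\le C\nu^{3/2},\qquad\|y\|_{H_o}=\|p\|_{H_c}\le C\nu^{-1/2}\mathrm e^{-\nu\psi}.
$$

Therefore (4.2) implies

$$
k\,\mathrm e^{\nu\psi}|(y,p)|\le C\sigma_* . \tag{A.2}
$$

**The limit $\nu\to\infty$.** The function

$$
w_0=\tfrac12\,b(\rho)\sum_\pm\mathrm e^{i\nu(\rho\pm\tau)}f_0(\rho\pm\tau)
$$

has the same initial data as $w$. Since $2i\nu b'=s\mathrm e^{2\rho}b$, its residual in the wave equation is

$$
-\tfrac12\sum_\pm\mathrm e^{i\nu(\rho\pm\tau)}\big(2b'(\rho)f_0'(\rho\pm\tau)+b''(\rho)f_0(\rho\pm\tau)\big).
$$

For fixed $k$, this is bounded independently of $\nu$ on bounded $\tau$ intervals. The energy estimate bounds $s\|\mathrm e^\rho(w-w_0)\|_{L^2}^2$. Since $s=k\nu\to\infty$, we get $w-w_0\to0$ in $L^2(\mathrm d\rho)$ for each $\tau$.

We may therefore replace $w$ by $w_0$ in the limit, by dominated convergence. The wave with the plus sign does not contribute, by the Riemann–Lebesgue lemma. Thus, in $L^2(\mathrm e^{2\rho}\mathrm d\rho)$,

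$$
\mathrm e^{\nu\phi-i\nu\rho}\,\overline{b(\rho)}\,Y(\rho,\phi)\to\tfrac12\Phi(\rho+i\phi),\qquad\Phi(\zeta)=\int_{\mathbb R}\mathrm e^{-(\zeta-t)^2}f_0(t)\,\mathrm dt .
$$

By (A.1), the contribution to $\mathrm e^{\nu\psi}(y,p)$ from outside the wedge $0<\phi<\psi$ is $O(1/\nu)$. Consequently,

$$
\begin{aligned}
\lim_{\nu\to\infty}\mathrm e^{\nu\psi}(y,p)
&=\frac14\int_0^\psi\!\!\int_{\mathbb R}\Phi(\rho+i\phi)\,\Phi(\rho+i\phi-i\psi)\,\mathrm e^{2\rho}\,\mathrm d\rho\,\mathrm d\phi\\
&=\frac{\sin\psi}4\int_{\mathbb R}|\Phi(\rho+i\psi/2)|^2\,\mathrm e^{2\rho}\,\mathrm d\rho .
\end{aligned}
$$

In the last step, we shifted the contour in $\rho$ and used $\int_0^\psi\mathrm e^{-2i(\phi-\psi/2)}\mathrm d\phi=\sin\psi$. The limit is positive and independent of $k$. This contradicts (A.2) for large $k$. ∎

## References

[1] M. Heinkenschloss and N.J. Kroeger, A new diagonalization based method for parallel-in-time solution of linear-quadratic optimal control problems. *ESAIM Control Optim. Calc. Var.* **30** (2024) 62.

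[2] S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems. *ESAIM Control Optim. Calc. Var.* **26** (2020) 88.

[3] A. Bouillon, G. Samaey and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control. *SIAM J. Sci. Comput.* **46** (2024) A2298–A2323.

[4] P.Y. Fung and S.Y. Hon, Block $\omega$-circulant preconditioners for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **45** (2024) 2263–2286.

[5] S.Y. Hon, P.Y. Fung and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **47** (2026) 214–243.

[6] G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control. arXiv:2612.17431 (2026).

[7] B. Heinzelreiter and J.W. Pearson, Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems. arXiv:2405.18964 (2024).

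[8] K.-A. Mardal, J. Sogn and S. Takacs, A robust and time-parallel preconditioner for parabolic reconstruction problems using Isogeometric Analysis. arXiv:2407.17964 (2024).

[9] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press (1995).

[10] E.A. Jonckheere and L.M. Silverman, A new set of invariants for linear systems: application to reduced order compensator design. *IEEE Trans. Automat. Control* **28** (1983) 953–964.

[11] K. Glover and D. McFarlane, Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control* **34** (1989) 821–830.

[12] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd edn. Cambridge University Press (1952).

[13] S.V. Nepomnyaschikh, Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling* **6** (1991) 223–242.

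[14] K.T. Smith, Formulas to represent functions by their derivatives. *Math. Ann.* **188** (1970) 53–77.

[15] O. Nevanlinna, *Convergence of Iterations for Linear Equations*. Birkhäuser, Basel (1993).

[16] L. Robbiano, Théorème d'unicité adapté au contrôle des solutions des problèmes hyperboliques. *Comm. Partial Differential Equations* **16** (1991) 789–800.
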